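# The Sharp Efficiency Cost of Higher-Order Quasi-Bayesian Calibration in Linear Moment Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Covariance weighting calibrates a quadratic moment quasi-posterior to first order. We determine how much further any choice of weighting matrix can go. We assume i.i.d. data, linear moment conditions, a flat or Gaussian prior, and a regular nonparametric class of laws with uniformly bounded moments of every order. Accuracy is measured by the largest one-sided coverage error of the quantiles for one coefficient. Cost is the relative excess of the center's mean squared error over the Godambe bound. Suppose that $\bar\kappa$, the supremum of an explicit absolute skewness coefficient, is positive. Then no weight achieves error $o(N^{-1/2})$ at cost $O(N^{-1/2})$. Suppose also that the model is overidentified, that the sample moment equations almost surely have no solution and a full-rank Jacobian, and that weights may be randomized. For every $k>1/2$, the least cost of error $N^{-k}$ is then asymptotically $(\bar\kappa/3)\sqrt{(2k-1)\log N/N}$.

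## 1 Introduction

A moment-based quasi-posterior combines a prior with an exponentiated generalized method of moments (GMM) criterion (Chernozhukov and Hong, 2003). Once the moments and prior are specified, only the weighting matrix remains to be chosen. Tanaka (2026a) chooses it by curvature-calibrated quasi-Bayesian (CCQB) updating. That procedure holds the weight fixed within each run and re-estimates the moment covariance at the quasi-posterior mean until the mean stabilizes. The resulting center is efficient, and the reported uncertainty is correct to first order.

One update from a consistent pilot already has these properties, and further iteration has mixed effects on coverage in that paper's simulations. This leaves open whether iteration, a better evaluation point, or an entirely different weight can calibrate the quasi-posterior to a higher order.

This paper answers the question for linear moments with a flat or Gaussian prior. Every fixed-weight quasi-posterior is then Gaussian, whereas the usual standardized estimation error is skewed. This mismatch does not settle the matter. In an overidentified model the weight can move both the center and the scale, so a random weight can offset skewness in repeated samples. We find how much efficiency this requires.

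Our criterion is one-sided coverage at all levels, uniformly over a regular nonparametric class of i.i.d. laws with bounded moments of every order. The class must have a nonzero skewness coefficient $\bar\kappa$. Allow the center a relative excess risk of $\ell_N/\sqrt N$, where $\ell_N\to\infty$ and $\ell_N=O(\sqrt{\log N})$. Under a rank condition that requires overidentification, the smallest attainable coverage error is

$$
N^{-1/2}\exp\left\{-(1+o(1))\frac{9\ell_N^2}{2\bar\kappa^2}\right\}.
$$

The lower bound covers every data-dependent, possibly randomized weight. The upper bound is attained by a randomized weight that is consistent for the inverse moment covariance. Thus every polynomial order of accuracy is available, and each one beyond $N^{-1/2}$ costs the equivalent of discarding on the order of $\sqrt{N\log N}$ observations. CCQB iteration does not improve on the $N^{-1/2}$ order.

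Several strands of work are related. Learning-rate methods tune a scalar to match a variance or a coverage level (Syring and Martin, 2019; Onizuka, 2026; Tanaka, 2026b). Probability-matching theory asks which priors give accurate quantiles for specified empirical-type likelihoods (Fang and Mukerjee, 2006; Mukerjee, 2008). The $N^{-1/2}$ error of ordinary studentized statistics is classical, as is its removal by non-Gaussian critical values (Hall, 1992). Those expansions concern smooth procedures and do not bound the performance of arbitrary weights.

The closest precedent is the randomized pivot for a mean (Csörgő and Nasari, 2014; Nasari, 2016). It reduces skewness by weighting the observations at random, and Nasari relates accuracy to confidence-region volume within that family. A fixed nondegenerate weight distribution inflates the variance of the center by a constant factor. We share the idea of trading efficiency for normality. Our contribution is an optimum over all procedures, with its exact constant, a vanishing cost, and accuracy of any polynomial order.

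Section 2 formulates the problem and states the results. Section 3 gives two examples, and Section 4 concludes. Conditions and proofs are in the Appendix.

## 2 Method

### 2.1 Fixed-weight quasi-posteriors and higher-order calibration

Let $D_1,\dots,D_N$ be i.i.d. with law $P\in\mathcal P$, and let

$$
m(D,\theta)=b(D)-B(D)\theta\in\mathbb R^K,\qquad \theta\in\mathbb R^J,\qquad E_Pm(D,\theta_P)=0.
$$

The dimensions are fixed, and bars denote sample means. For positive definite $W$, the quasi-posterior is

$$
\Pi^W(d\theta)\propto\exp\{-\tfrac N2\bar m(\theta)^\top W\bar m(\theta)\}\,\pi(\theta)\,d\theta,
$$

where $\pi$ is flat or a fixed nondegenerate Gaussian density. The parameter of interest is the first coordinate, $\beta=e_1^\top\theta$. Define

$$
G_P=E_PB,\quad C_P=\operatorname{Var}_Pm(D,\theta_P),\quad V_P=(G_P^\top C_P^{-1}G_P)^{-1},\quad v_P=(V_P)_{11}.
$$

A *weighting rule* $\widehat W$ is any measurable, positive definite function of the data and an independent random variable. That variable can represent simulation output. The marginal of $\beta$ under $\Pi^{\widehat W}$ is $\mathcal N(\hat\mu,\hat\sigma^2)$. If the quasi-posterior is improper, the pair $(\hat\mu,\hat\sigma)$ may be defined arbitrarily. Put $T=(\beta_P-\hat\mu)/\hat\sigma$. The coverage error and excess risk are

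$$
\Delta_N=\sup_{P\in\mathcal P}\sup_x|P(T\le x)-\Phi(x)|,\qquad
L_N=\sup_{P\in\mathcal P}\frac{NE_P(\hat\mu-\beta_P)^2}{v_P}-1.
$$

Here $P(T\le x)$ is the coverage of the upper credible bound at level $\Phi(x)$.

One coefficient governs the relation between these quantities. With $d_P=V_Pe_1/\sqrt{v_P}$, let

$$
S=d_P^\top G_P^\top C_P^{-1}m(D,\theta_P),\qquad \dot S=-d_P^\top G_P^\top C_P^{-1}B(D)d_P.
$$

Thus $S$ is the efficient influence function for $\beta$, scaled to unit variance. Define

$$
\kappa_P=2E_PS^3+6E_P(S\dot S),\qquad \bar\kappa=\sup_{P\in\mathcal P}|\kappa_P|.
$$

### 2.2 Calibration by randomized weighting

Andrews, Chen and Tecchio (2025) study how the weight can move an overidentified GMM estimate. We need to control the quasi-posterior scale as well.

Let $\widehat C_N(\theta)$ be the sample moment covariance. Let $W_1$ be its inverse at the identity-weight GMM estimate, or $I_K$ if that inverse does not exist. Write $\theta^\dagger$ for the GMM estimate under $W_1$, and set $e=\bar m(\theta^\dagger)$ and $\widehat V=(\bar B^\top W_1\bar B)^{-1}$. If $(\bar B,\bar b)$ has rank $J+1$, then $e\ne0$. For $w>0$ and $\zeta\in\mathbb R^J$, define

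$$
Q=I_K+\frac{\bar B\zeta e^\top W_1}{e^\top W_1e},\qquad W=wQ^\top W_1Q. \tag{1}
$$

Because $e^\top W_1\bar B=0$, we have $\det Q=1$ and $Q\bar m(\theta)=e+\bar B(\theta^\dagger+\zeta-\theta)$. The quasi-likelihood therefore has center $\theta^\dagger+\zeta$ and covariance $\widehat V/(wN)$.

As $w$ increases, $\hat\sigma^2$ decreases continuously from the prior variance of $\beta$ to zero. For $\zeta=z\widehat Ve_1$, the mean $\hat\mu$ is affine in $z$ with slope $wN\hat\sigma^2>0$. Hence (1) measurably realizes every pair $(\hat\mu,\hat\sigma)$ whose variance is below the prior variance.

It remains to choose this pair. Let $\hat\beta_n$ and $\hat s_n$ be the two-step GMM estimate and standard error from the first $n$ observations, trimmed as in Appendix A.2. Put $T_n=(\beta_P-\hat\beta_n)/\hat s_n$ and $\delta=N^{-1/2}$. The rule uses a constant $r\in(1/2,1)$, a small probability $p$, and a nonrandom measure $\nu$ of mass $1-p$.

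1. With probability $1-p$, draw $(a,s)$ from $\nu/(1-p)$ and, independently, $Z\sim\mathcal N(0,1)$. Set
$$
\gamma_s=(1-r+rs-\delta)^{1/2},\qquad \hat\sigma=\hat s_N/\gamma_s,\qquad \hat\mu=\hat\beta_N-\hat\sigma(\sqrt r\,a+\sqrt\delta Z).
$$
Then $T=\gamma_sT_N+\sqrt r\,a+\sqrt\delta Z$.

2. With probability $p$, let $n=\lfloor N/2\rfloor$ and draw $U$ from a density estimated from the last $N-n$ observations. Set
$$
\hat\sigma=\hat s_n/\sqrt{1-r},\qquad \hat\mu=\hat\beta_n-\hat\sigma\sqrt r\,U.
$$
Then $T=\sqrt{1-r}\,T_n+\sqrt r\,U$.

3. Choose $W$ by (1).

The first branch leaves a small gap below the normal density over a long interval, and the second fills it. Appendix A.5 specifies $p$, $\nu$ and the density of $U$.

### 2.3 Large-sample properties

Assumption A.1 has three parts: uniform regularity, local nonparametric richness of $\mathcal P$, and the rank condition used in (1).

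**Theorem 2.1.** *Suppose that Assumption A.1(1) holds and $\bar\kappa>0$. Fix $\varepsilon\in(0,1)$.*

*(i) Under Assumption A.1(2), there are $c>0$ and $N_0$ such that, for $N\ge N_0$ and $0\le\ell\le\log N$, every weighting rule with $L_N\le\ell/\sqrt N$ satisfies*

$$
\Delta_N\ge\frac{c}{\sqrt N}\exp\left\{-(1+\varepsilon)\frac{9\ell^2}{2\bar\kappa^2}\right\}.
$$

*(ii) Under Assumption A.1(3), let $\ell_N\to\infty$ with $\ell_N=O(\sqrt{\log N})$. There are randomized weighting rules such that, for all large $N$,*

$$
L_N\le\frac{\ell_N}{\sqrt N},\qquad
\Delta_N\le\frac1{\sqrt N}\exp\left\{-(1-\varepsilon)\frac{9\ell_N^2}{2\bar\kappa^2}\right\}.
$$

*These rules satisfy $\widehat W\to C_P^{-1}$ in probability for every $P\in\mathcal P$.*

The proof of (i) uses only that $\hat\mu$ and $\hat\sigma$ are statistics. It therefore applies to any method that reports an estimate and a standard error with normal critical values.

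**Corollary 2.2.** *Suppose that Assumption A.1 holds and $\bar\kappa>0$. A nonnegative risk budget $\ell_N/\sqrt N$ permits $\Delta_N=o(N^{-1/2})$ if and only if $\ell_N\to\infty$. For each $k>1/2$,*

$$
\inf_{\widehat W:\ \Delta_N\le N^{-k}}L_N
=(1+o(1))\,\frac{\bar\kappa}{3}\sqrt{\frac{(2k-1)\log N}{N}}.
$$

The next result does not assume that the center has finite risk.

**Corollary 2.3.** *Suppose that Assumption A.1(1)–(2) holds and $\bar\kappa>0$. Then $\liminf\sqrt N\Delta_N>0$ in each of the following cases.*

*(a) $\widehat W=w\,\widehat C_N(\vartheta)^{-1}$ whenever the inverse exists. The statistics $w$ and $\vartheta$ satisfy $w\ge w_0$ for a constant $w_0>0$, and*

$$
\sup_PP(\|\vartheta-\theta_P\|>N^{-1/3})=O(N^{-1/2}).
$$

*This includes every ideal CCQB update from the identity-weight pilot, and the limit of those updates.*

*(b) $K=J$, the prior is flat, and the weighting rule is arbitrary.*

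## 3 Examples

In each example, take $\mathcal P$ to be the $\epsilon$-neighborhood of the stated law $P_0$ described in Appendix A.1. Assumption A.1 holds for small $\epsilon$, and $\bar\kappa\to|\kappa_{P_0}|$ as $\epsilon\to0$.

### 3.1 Instrumental variables

Let $y=x\theta+u_1$ and $x=\gamma^\top z+u_2$, with $\gamma\ne0$, $z\sim\mathcal N(0,I_K)$ and $K\ge2$. The errors are centered Gaussian and independent of $z$, with standard deviations $\sigma_1,\sigma_2$ and correlation $\varrho$, where $0<|\varrho|<1$. For $m=z(y-x\theta)$,

$$
S=\frac{(\gamma^\top z)u_1}{\|\gamma\|\sigma_1},\qquad
\dot S=-\frac{(\gamma^\top z)x}{\|\gamma\|^2},\qquad
\kappa_{P_0}=-\frac{6\varrho\sigma_2}{\|\gamma\|}.
$$

Endogeneity alone creates the cost, even with symmetric moments and strong instruments. Let $\mu_N^2=N\|\gamma\|^2/\sigma_2^2$ be the concentration parameter. As $N\to\infty$ and then $\epsilon\to0$, the least excess risk for error $1/N$ is equivalent to $2|\varrho|\sqrt{\log N}/\mu_N$.

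### 3.2 A mean with an auxiliary moment

Let $m=(y-\theta,x)^\top$, where $y$ is exponential and $x$ is an independent standard normal variable. Then $\dot S=-1$ and $\kappa_{P_0}=2ES^3=4$. In the same iterated limit, error $1/N$ costs $\frac43\sqrt{\log N/N}$.

At $P_0$ the second moment condition adds no first-order information. Without it, however, Corollary 2.3(b) shows that no weight improves on the $N^{-1/2}$ order under a flat prior. With it, every polynomial order is attainable.

## 4 Conclusion

In regular linear moment models with $\bar\kappa>0$, self-consistent covariance weighting does not improve the order of one-sided coverage error. Under the overidentifying rank condition, other weights do, and Corollary 2.2 gives their least cost.

The attaining rule is a device for proving sharpness. It is randomized, uses the regularity bounds of the class, and has not been evaluated in finite samples. The lower bound concerns simultaneous one-sided calibration. It does not cover a single prespecified level, equal-tailed intervals alone, or nonlinear moments, for which the weight can also change the shape of the quasi-posterior.

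# Appendix

## A Regularity conditions and proofs

Write $\bar\Phi=1-\Phi$. Let $\varphi_{a,s}$ be the $\mathcal N(a,s)$ density and $\varphi=\varphi_{0,1}$. Positive constants $c$ and $M$ may change between occurrences. They may depend on the model and on fixed tuning quantities, but not on $N$, $t$, $\ell$ or the weighting rule.

### A.1 Regularity conditions

**Assumption A.1.**

1. The moment restrictions hold under every $P\in\mathcal P$. Every moment of $\|(b,B)\|$ is bounded over $\mathcal P$. The smallest eigenvalues of $G_P^\top G_P$ and $C_P$ are bounded away from zero.
2. For each $P\in\mathcal P$, there is $\epsilon>0$ such that $\mathcal P$ contains every $P'$ that satisfies the moment restrictions at some parameter value and has $|dP'/dP-1|\le\epsilon$.
3. There is $N_0$ such that $(\bar B,\bar b)$ has rank $J+1$ almost surely for all $N\ge N_0$ and $P\in\mathcal P$. In particular, $K>J$.

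Suppose that $\{P_0\}$ satisfies (1) and (3). For small $\epsilon$, all three conditions hold for the class of laws that obey the moment restrictions and have $\|dP/dP_0-1\|_\infty<\epsilon$. Condition (1) follows from continuity of moments, (2) from the strict inequality, and (3) from absolute continuity.

### A.2 A least favorable path and the base estimator

**Lemma A.1.** *Under Assumption A.1(1), fix $P\in\mathcal P$ and $\epsilon\in(0,1/2]$. For $\tau$ near zero, there is a smooth path $dP_\tau=f_\tau dP$ with $f_0=1$, $|f_\tau-1|\le\epsilon$ and $\theta_{P_\tau}=\theta_P+\tau d_P$. Each $\tau$-derivative of $\log f_\tau$ is bounded by a polynomial in $\|(b,B)\|$. Moreover, $\dot f_0=S$ and*

$$
E_P\,\partial_\tau^3\log f_\tau\big|_{\tau=0}=2E_PS^3-3E_P(S\ddot f_0)=\kappa_P. \tag{2}
$$

*Proof.* Write $m=m(D,\theta_P)$ and $\chi_u=(\epsilon/2)\sin(2u^\top m/\epsilon)$. Consider the equation

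$$
E_P\{(1+\chi_u-E_P\chi_u)(m-\tau Bd_P)\}=0.
$$

Its left side is smooth, with $u$-derivative $C_P$ at the origin. The implicit function theorem gives a smooth solution $u_\tau$ with $\dot u_0=C_P^{-1}G_Pd_P$. Set $f_\tau=1+\chi_{u_\tau}-E_P\chi_{u_\tau}$. This gives every claim except (2).

The first equality in (2) follows from $E_P\partial_\tau^3f_\tau=0$. Differentiating the moment equation twice gives $E_P(\ddot f_0m)=2E_P(SBd_P)$. Hence $E_P(S\ddot f_0)=-2E_P(S\dot S)$, which proves the second. ∎

Let $H$ collect the entries of $(b,B)$ and their pairwise products, and put $h_P=E_PH$. The two-step estimate and its standard error have the form

$$
\hat\beta_n=F(\bar H_n),\qquad \hat s_n=(\widehat V_{11}/n)^{1/2}=\Sigma(\bar H_n)/\sqrt n.
$$

The functions $F$ and $\Sigma$ are smooth near the compact closure of $\{h_P:P\in\mathcal P\}$. We trim them outside a neighborhood of that set, so that both are smooth and bounded, all their derivatives are bounded, and $\Sigma\ge c$. Direct differentiation gives

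$$
F(h_P)=\beta_P,\qquad \Sigma(h_P)^2=v_P,\qquad DF(h_P)(H-h_P)=\sqrt{v_P}\,S.
$$

The following version of the smooth-function expansion of Bhattacharya and Ghosh (1978) needs no Cramér condition.

**Lemma A.2.** *Under Assumption A.1(1), uniformly over $\mathcal P$,*

$$
nE_P(\hat\beta_n-\beta_P)^2=v_P+O(n^{-1/2}),\qquad nE_P\hat s_n^2=v_P+O(n^{-1/2}). \tag{3}
$$

*For each integer $k\ge1$, there is a real polynomial $\mathcal E_n(z)=1+\sum_{j=1}^{2k}n^{-j/2}q_j(z)$ such that*

$$
\sup_P\sup_{|t|\le n^{1/3}}\left|E_Pe^{itT_n}-e^{-t^2/2}\mathcal E_n(it)\right|=O(n^{-k}). \tag{4}
$$

*Here $q_j(0)=0$, and the coefficients of $q_j$ are smooth functions of a finite vector $\omega_P$ of raw moments of $H$. Also, $q_1(z)=\alpha_Pz+\kappa_Pz^3/6$ for some $\alpha_P$.*

*Proof.* Every moment of $Y_n=\sqrt n(\bar H_n-h_P)$ is uniformly bounded. Taylor's theorem gives (3).

Put $\Gamma(h)=\{F(h_P)-F(h)\}/\Sigma(h)$ and $a=\nabla\Gamma(h_P)$. Then $T_n=\sqrt n\,\Gamma(\bar H_n)$ and $a^\top(H-h_P)=-S$. Up to an $L^1$ remainder of order $n^{-k-1/2}$,

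$$
T_n=a^\top Y_n+R_n,\qquad R_n=\sum_{j=1}^{2k}\frac{n^{-j/2}}{(j+1)!}D^{j+1}\Gamma(h_P)[Y_n,\dots,Y_n].
$$

Expand $e^{itR_n}$ through power $6k$. Since $|t|n^{-1/2}\le n^{-1/6}$, both remainders contribute $O(n^{-k})$. What remains is a finite linear combination of terms

$$
n^{-j/2}(it)^l\,E\big(Y_n^\iota e^{ita^\top Y_n}\big),
$$

where $\iota$ is a multi-index.

Let $\mathcal K$ be the log characteristic function of $H-h_P$. Its derivatives are uniformly bounded near zero, and its gradient vanishes at zero. Up to a power of $i$, the last expectation is a derivative of $\exp\{n\mathcal K(u/\sqrt n)\}$ at $u=ta$. For $|t|\le n^{1/3}$ and large $n$, it is thus bounded by $M(1+|t|)^Me^{-t^2/4}$, which is negligible when $|t|>\log n$. For $|t|\le\log n$, Taylor expansion of $\mathcal K$ and its derivatives gives (4), with remainder $O\{n^{-k-1/2}(\log n)^M\}$. The coefficients are polynomials in moments of $H$ and derivatives of $\Gamma$ at $h_P$. Setting $t=0$ gives $q_j(0)=0$.

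Collecting the terms of order $n^{-1/2}$ gives $q_1(z)=\alpha_Pz+\tilde\kappa z^3/6$, where

$$
\tilde\kappa=-ES^3+3D^2\Gamma(h_P)[E(SH),E(SH)].
$$

To identify $\tilde\kappa$, use the path of Lemma A.1. Let $I(\tau)$ be its Fisher information and $v(\tau)=v_{P_\tau}$. Differentiating the moment equation shows that, under $P_\tau$, the efficient influence function for $\beta$ has covariance $\sqrt{v_P}$ with the score. Cauchy–Schwarz gives $v(\tau)I(\tau)\ge v_P$, with equality at zero. Therefore

$$
\dot v(0)/v_P=-\dot I(0)=ES^3-2E(S\ddot f_0).
$$

Differentiating $\Gamma(h_{P_\tau})=-\tau\sqrt{v_P/v(\tau)}$ twice at zero gives

$$
D^2\Gamma(h_P)[E(SH),E(SH)]=\dot v(0)/v_P+E(S\ddot f_0).
$$

Thus $\tilde\kappa=2ES^3-3E(S\ddot f_0)=\kappa_P$. ∎

### A.3 Two Gaussian lemmas

The lower bound rests on a combination of four tail probabilities. For a survival function $\bar F$, define

$$
\mathcal J_t[\bar F]=\frac{\bar F(t)}{\varphi(t)}-\frac{\bar F(0)}{\varphi(0)}-\frac{t\{\bar F(1)-\bar F(-1)\}}{2\varphi(1)}.
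$$

The next lemma shows that rescaling a normal law cannot lower this functional, and bounds the effect of shifting it.

**Lemma A.3.** *There are absolute constants $c,M,t_0$ such that, for $t\ge t_0$, $\sigma>0$ and $A\in\mathbb R$,*

$$
\mathcal J_t[\bar\Phi(\sigma\,\cdot+A)]-\mathcal J_t[\bar\Phi]\ge ct\rho^2-\tfrac12(t+M)A^2,\qquad \rho=\min\{|\sigma+A/t-1|,1\}.
$$

*Proof.* Put $z=\sigma+A/t$. Since $|\bar\Phi''|\le\varphi(1)$,

$$
\begin{aligned}
\bar\Phi(\sigma+A)+\bar\Phi(\sigma-A)&\le2\bar\Phi(\sigma)+\varphi(1)A^2,\\
\bar\Phi(\sigma)&\le\bar\Phi(z)+\varphi(z)A/t+\varphi(1)A^2/(2t^2),\\
\{1/2-\bar\Phi(A)\}/\varphi(0)&\ge A-A^2/2.
\end{aligned}
$$

The left side of the asserted inequality is therefore at least

$$
g_t(z)+A\{1-\varphi(z)/\varphi(1)\}-\tfrac12(t+1+1/t)A^2,
$$

where

$$
g_t(z)=\frac{\bar\Phi(zt)-\bar\Phi(t)}{\varphi(t)}-t\,\frac{\bar\Phi(z)-\bar\Phi(1)}{\varphi(1)}
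=t\int_z^1\{e^{t^2(1-x^2)/2}-e^{(1-x^2)/2}\}\,dx.
$$

For $z\ge0$ and $t\ge2$, we have $g_t(z)/t\ge g_2(z)/2\ge c\rho^2$. The last step holds because $g_2$ decreases on $[0,1]$, increases thereafter, and has $g_2(1)=0$ and $g_2''(1)>0$. For $z<0$ and large $t$,

$$
g_t(z)\ge\{1/2-\bar\Phi(t)\}/\varphi(t)-t/\varphi(1)\ge t.
$$

Finally, the term linear in $A$ has absolute value at most $M|A|\rho\le ct\rho^2/2+M^2A^2/(2ct)$. Renaming the constants completes the proof. ∎

The second lemma supplies the matching constant in the upper bound. It constructs a normal mixture that adds one unit of variance at a cost close to one, using only components with lighter tails than $\varphi$.

**Lemma A.4.** *For each $\eta\in(0,1/2)$, there is a finitely supported positive measure $\Lambda$ on $\mathbb R\times[1/2,1)$, invariant under $(a,s)\mapsto(-a,s)$, such that*

$$
\int(a^2+s-1)\,d\Lambda=1,\qquad \int\frac{a^2}{s}\,d\Lambda\le1+\eta.
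$$

*Moreover, $\Upsilon=\int(\varphi_{a,s}/\varphi-1)\,d\Lambda$ is bounded and satisfies*

$$
\Upsilon(x)\le\tfrac12(x^2-1)+\eta(1+x^2).
$$

*Proof.* For $w>1$ and $0<u\le1/2$, let $\Lambda_u$ put mass $\{2(w^2-1)u\}^{-1}$ at each of $(\pm w\sqrt u,1-u)$. The two integrals equal $1$ and $w^2/\{(w^2-1)(1-u)\}$. Fix $w$ large and $u_0$ small, so that the second is at most $1+\eta$ for all $u\le u_0$.

The average of the two density ratios is

$$
\frac1{\sqrt{1-u}}\exp\left\{-\frac{u(w^2+x^2)}{2(1-u)}\right\}\cosh\left(\frac{w\sqrt u\,x}{1-u}\right).
$$

It is bounded by a constant depending only on $w$. It is also smooth in $(u,ux^2)$. With $y=u(1+x^2)\le1$, it equals $1+(w^2-1)u(x^2-1)/2+O(y^2)$. Using this expansion for $y\le1$ and boundedness for $y>1$ gives

$$
\Upsilon_u(x)-\tfrac12(x^2-1)\le M_w(1+x^2)\min(y,1/y).
$$

Let $\Lambda$ be the average of $\Lambda_u$ over $u=2^{-j}u_0$, $j=1,\dots,j_0$. For every $x$, the corresponding values of $\min(y,1/y)$ sum to at most $4$. Take $j_0\ge4M_w/\eta$. ∎

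### A.4 Proof of Theorem 2.1(i)

We average coverage over an auxiliary prior, as in probability-matching arguments (Datta and Mukerjee, 2004). That prior is unrelated to $\pi$.

Fix $\eta\in(0,1/10)$ and $P\in\mathcal P$ with $|\kappa_P|\ge(1-\eta)\bar\kappa$. Changing the sign of $\beta$ if necessary, assume $\kappa=\kappa_P>0$. By Assumption A.1(2), the path of Lemma A.1 can be taken inside $\mathcal P$. Translate and rescale so that $\beta_{P_\tau}=\tau$ and $v(0)=I(0)=1$.

For small $\tau_0$, give $\tau$ the density

$$
\pi_N(\tau)\propto\chi(\tau)^2\exp(-\sqrt N\tau^2/2).
$$

Here $\chi$ is smooth and even, takes values in $[0,1]$, equals one on $[-\tau_0/2,\tau_0/2]$, and vanishes outside $(-\tau_0,\tau_0)$. Then $E\tau=0$, $E\tau^2\le M\delta$ and $\int(\pi_N')^2/\pi_N\le M\sqrt N$. Probabilities below refer to the joint law of $\tau$, the data and the rule's randomization.

**Step 1: the center is close to the Bayes estimate.** Let $\bar\tau$ be the posterior mean of $\tau$. For a smooth family and a smooth prior vanishing at its endpoints, the van Trees inequality (Gill and Levit, 1995) states that every estimator, and in particular $\bar\tau$, satisfies

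$$
E(\bar\tau-\tau)^2\ge\left\{NEI(\tau)+\int(\pi_N')^2/\pi_N\right\}^{-1}.
$$

Both $EI(\tau)$ and $Ev(\tau)$ are $1+O(\delta)$. If $L_N\le\ell\delta$ with $\ell\le\log N$, then

$$
NE(\hat\mu-\bar\tau)^2=NE(\hat\mu-\tau)^2-NE(\bar\tau-\tau)^2\le(\ell+M)\delta. \tag{5}
$$

**Step 2: the posterior has an excess right tail.** Put $\mathcal L(\tau)=\sum_i\log f_\tau(D_i)-\sqrt N\tau^2/2$. Let $\mathcal G$ be the event that $|\mathcal L'(0)|\le N\tau_0/8$ and

$$
|\mathcal L''/N+1|\le\eta,\qquad |\mathcal L'''/N-\kappa|\le\eta\kappa\quad\text{on }[-\tau_0,\tau_0].
$$

Under $P_\tau$, the first three derivatives of $\log f$ at zero have means $\tau+O(\tau^2)$, $-1+O(\tau)$ and $\kappa+O(\tau)$. Apply Chebyshev's inequality to these derivatives and to the polynomial envelopes of the third and fourth derivatives. For sufficiently small fixed $\tau_0$, this gives $P_\tau(\mathcal G^c)=O(1/N)$ uniformly in $|\tau|\le\tau_0/16$. The remaining prior mass is also $O(1/N)$, so $\Pr(\mathcal G^c)=O(1/N)$.

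On $\mathcal G$, the maximizer $\hat\tau$ of $\mathcal L$ satisfies $|\hat\tau|\le\tau_0/4$. Set $\mathcal I=-\mathcal L''(\hat\tau)$ and $\xi=\sqrt{\mathcal I}(\tau-\hat\tau)$. The posterior density of $\xi$ is proportional to $\varphi(x)e^{R(x)}$ times a cutoff that equals one for $|x|\le c\sqrt N$. On its support, Taylor's theorem gives

$$
|R(x)|\le M\delta|x|^3,\qquad R(x)\le x^2/4,\qquad R(x)\ge(1-\tfrac52\eta)\kappa\delta x^3/6\quad(x\ge0).
$$

Since $|e^R-1|\le|R|e^{x^2/4}$, the normalizing constant is $1+O(\delta)$. The posterior survival function $\bar Q$ of $\xi$ also satisfies

$$
\sup|\bar Q-\bar\Phi|\le M\delta,\qquad \sqrt{\mathcal I}\,|\bar\tau-\hat\tau|\le M\delta. \tag{6}
$$

For $y>0$, use $e^R\ge1+R$, $\int_y^\infty x^3\varphi\ge y^2\varphi(y)$ and $\bar\Phi(y)\le\varphi(y)/y$. They give a constant $y_0\ge2$ such that, for large $N$,

$$
\bar Q(y)\ge\bar\Phi(y)+(1-3\eta)\frac{\kappa\delta}{6}y^2\varphi(y)-Me^{-cN},\qquad y\ge y_0. \tag{7}
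$$

**Step 3: a bound for each reported pair.** Let $\bar F$ be the survival function of $T$ given the data and the randomization. Put $X=\mathcal J_t[\bar F]-\mathcal J_t[\bar\Phi]$. For $t\ge1$, we always have $X\ge-Mt$. On $\mathcal G$,

$$
\bar F(x)=\bar Q(\sigma x+A),\qquad \sigma=\sqrt{\mathcal I}\,\hat\sigma,\qquad A=\sqrt{\mathcal I}(\hat\mu-\hat\tau).
$$

We claim that, on $\mathcal G$, for a large constant $t_0$, large $N$ and $t_0\le t\le(\log N)^2$,

$$
X\ge(1-4\eta)\frac{\kappa\delta t^2}{6}-M\delta t-\tfrac12(t+M)A^2. \tag{8}
$$

Put $y=\sigma t+A$. If $y<y_0$, then (6) gives

$$
X\ge\bar\Phi(y_0)/\{2\varphi(t)\}-Mt\ge1,
$$

which implies (8). If $y\ge y_0$, apply (7) to $\bar F(t)$ and (6) to $\bar F(0)$ and $\bar F(\pm1)$. Lemma A.3 then gives

$$
X\ge ct\rho^2+(1-3\eta)\frac{\kappa\delta y^2\varphi(y)}{6\varphi(t)}-M\delta t-\tfrac12(t+M)A^2.
$$

If $y\le t+\eta/(2t)$, then $y^2\varphi(y)\ge(1-\eta)t^2\varphi(t)$. Otherwise, $ct\rho^2\ge c\eta^2/(4t^3)\ge\kappa\delta t^2$ for large $N$. This proves (8).

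**Step 4: averaging.** Equations (5) and (6) give

$$
E(A^2\mathbf 1_{\mathcal G})\le\{(1+3\eta)\ell+M\}\delta.
$$

The unconditional survival function of $T$ is uniformly within $\Delta_N$ of $\bar\Phi$. Since $\mathcal J_t$ is linear, increasing $t_0$ if necessary gives

$$
\frac{2\Delta_N}{\varphi(t)}\ge EX\ge\delta t\left\{(1-4\eta)\frac{\kappa t}{6}-(1+4\eta)\frac\ell2-M\right\}.
$$

Choose

$$
t=\frac{3(1+4\eta)\ell}{(1-4\eta)\kappa}+M',
$$

where $M'$ is a sufficiently large constant. Then $t_0\le t\le(\log N)^2$ for large $N$, and $\Delta_N\ge\delta\varphi(t)$. Taking $\eta$ small in terms of $\varepsilon$ proves (i). ∎

### A.5 Proof of Theorem 2.1(ii)

Fix $r\in(1/2,1)$, $\eta\in(0,1/2)$ and an integer $k\ge1$. Take $\Lambda$ from Lemma A.4 and set

$$
\lambda=\frac{\ell_N\delta}{1+34\eta/(1-r)},\qquad p=3\eta\lambda.
$$

Thus $\delta=o(\lambda)$. Let $\nu$ be $\lambda\Lambda$ plus an atom at $(0,1-(1+2\eta)\lambda)$ that brings its total mass to $1-p$. For large $N$, this is a positive measure. In both branches $\hat\sigma^2\le M/N$, so (1) realizes the rule. All bounds in Steps 1–4 are uniform over $\mathcal P$.

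**Step 1: the missing density.** Write $\partial=-r^{-1/2}d/dx$ and $\mathcal Fg(t)=\int e^{it\sqrt r x}g(x)\,dx$, so that $\mathcal F(\partial g)=it\,\mathcal Fg$. With $n=\lfloor N/2\rfloor$, let

$$
\mathcal E_n^-=\sum_{j=0}^{2k}(1-\mathcal E_n)^j,\qquad
g=\mathcal E_n^-(\sqrt{1-r}\,\partial)\left[\varphi-\int\mathcal E_N(\gamma_s\partial)\varphi_{a,s}\,d\nu\right].
$$

The signed function $g$ has integral $p$.

For each atom of $\nu$, every derivative of $\varphi_{a,s}$ is bounded by a polynomial times $\varphi$, uniformly in $N$. Taylor expansion in the variance gives

$$
\varphi_{0,1-u}=\varphi\{1-u(x^2-1)/2\}+O\{u^2(1+x^4)\varphi\},\qquad 0\le u\le1/2,
$$

with analogous bounds for derivatives. Consequently, on the whole line,

$$
\frac{g(x)}{\varphi(x)}=\lambda\Psi(x)-\delta\left\{\frac{\alpha_Px}{\sqrt r}+\frac{\kappa_P(x^3-3x)}{6r^{3/2}}\right\}+O\{\lambda^2(1+|x|)^M\}, \tag{9}
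$$

where $\Psi(x)=\tfrac12(x^2-1)+\eta(x^2+2)-\Upsilon(x)$. Lemma A.4 gives

$$
\Psi\ge\eta,\qquad \Psi(x)\ge x^2/2-M,\qquad \int x^2\Psi\varphi=5\eta. \tag{10}
$$

**Step 2: estimation and positivity.** Expand $g=g_0+\sum_j\psi_j(\omega_P)g_j$, where the finitely many $\psi_j$ are monomials in the coefficients of $q_1,\dots,q_{2k}$. The functions $g_0,g_j$ do not depend on $P$ and have bounded $L^1$ norms. Each $g_j$ in the sum integrates to zero. Formula (9) remains valid when the values $\psi_j(\omega_P)$ are replaced by arbitrary bounded numbers.

We estimate each $\psi=\psi_j$ by the sample-splitting Taylor correction, as in Koltchinskii and Li (2023). Modify $\psi$ outside a neighborhood of the closure of $\{\omega_P\}$ so that its derivatives are bounded. From the last $N-n$ observations, form $2k+1$ disjoint blocks of size proportional to $N$, with sample moments $\hat\omega_0,\dots,\hat\omega_{2k}$. Set

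$$
\hat\psi=\sum_{l=0}^{2k}\frac1{l!}D^l\psi(\hat\omega_0)[\hat\omega_1-\hat\omega_0,\dots,\hat\omega_l-\hat\omega_0].
$$

Given $\hat\omega_0$, its expectation is the Taylor polynomial of $\psi$ about $\hat\omega_0$, evaluated at $\omega_P$. Its bias is therefore $O(N^{-k})$. Its error is $O(\delta)$ in every $L^q$.

Clip $\hat\psi$ to a fixed bounded interval whose interior contains the closure of $\{\psi(\omega_P)\}$. By Markov's inequality, the bias remains $O(N^{-k})$. For the estimate of $\kappa_P$, use the limits $\pm(1+\eta/2)\bar\kappa$. The resulting estimate $\hat g$ satisfies (9) with estimated coefficients, and

$$
\int\hat g=p,\qquad \|E\hat g-g\|_1=O(N^{-k}).
$$

Put

$$
x_N=\frac{3(1-\eta)r^{3/2}\lambda}{\bar\kappa\delta}.
$$

Then $x_N\to\infty$ and $x_N=O(\sqrt{\log N})$. On every fixed compact set, (9) and (10) give $\hat g/(\lambda\varphi)\ge\eta-o(1)$. Throughout $[-x_N,x_N]$, they give

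$$
\frac{\hat g(x)}{\lambda\varphi(x)}\ge\frac{\eta x^2}{4}-M-o(1)(1+|x|).
$$

Hence, for large $N$, $\hat g>0$ on $[-x_N,x_N]$ for every sample. Draw $U$ from the normalized restriction of $\hat g$ to this interval.

By (9),

$$
\int_{|x|>x_N}(1+x^2)|\hat g|\le b_N:=M\lambda x_N^Me^{-x_N^2/2}=o(\lambda).
$$

If $f_U$ is the unconditional density of $U$, it follows that

$$
\|pf_U-g\|_1\le2b_N+O(N^{-k}),\qquad pEU^2=(5\eta+o(1))\lambda. \tag{11}
$$

**Step 3: coverage.** In the second branch, $U$ is independent of $T_n$. Replace $pf_U$ by $g$ in the law of $T$. By (11), this changes the distribution function by at most $2b_N+O(N^{-k})$. The resulting signed measure has mass one and Fourier transform

$$
\Xi(t)=\int e^{it\sqrt r a-\delta t^2/2}Ee^{it\gamma_sT_N}\,d\nu+Ee^{it\sqrt{1-r}\,T_n}\mathcal Fg(t).
$$

For $|t|\le N^{3/10}$, apply (4) to both expectations and use $\mathcal E_n\mathcal E_n^-=1-(1-\mathcal E_n)^{2k+1}$. The terms involving $\nu$ cancel by the definition of $g$, leaving

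$$
\Xi(t)=e^{-(1-r)t^2/2}\mathcal F\varphi(t)+O(N^{-k})=e^{-t^2/2}+O(N^{-k}).
$$

For larger $|t|$,

$$
|\Xi(t)|\le e^{-\delta t^2/2}+M(1+|t|)^Me^{-t^2/8}.
$$

The integral of this bound over $|t|>N^{3/10}$ is smaller than every power of $1/N$. Bounded first absolute moments also give $|\Xi(t)-e^{-t^2/2}|\le M|t|$.

By Fourier inversion, the distribution function of the signed measure is uniformly within

$$
\frac1{2\pi}\int\frac{|\Xi(t)-e^{-t^2/2}|}{|t|}\,dt=O(N^{-k}\log N)
$$

of $\Phi$. Since $x_N^2=O(\log N)$ and $\lambda/\delta\asymp x_N$, a sufficiently large fixed $k$ gives

$$
\Delta_N\le\delta\exp\{-(1-o(1))x_N^2/2\}. \tag{12}
$$

**Step 4: risk.** In the first branch, the noise $\sqrt r\,a+\sqrt\delta Z$ is independent of the data and has mean zero given $s$. By (3), Lemma A.4 and $\gamma_s^2\ge s-\delta$, this branch contributes at most

$$
(1+M\delta)\int\left(1+\frac{ra^2+\delta}{\gamma_s^2}\right)d\nu\le1+(1+\eta+o(1))\lambda
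$$

to $NE(\hat\mu-\beta_P)^2/v_P$. By (3) and (11), the second contributes at most

$$
(4+o(1))\left(p+\frac{pEU^2}{1-r}\right)\le\left(\frac{32\eta}{1-r}+o(1)\right)\lambda.
$$

Thus $L_N\le\ell_N\delta$ for large $N$. Choosing $r$ close to one and then $\eta/(1-r)$ small makes $x_N/(3\ell_N/\bar\kappa)$ arbitrarily close to one. The coverage bound follows from (12).

**Step 5: consistency of the weight.** With probability tending to one, the rule selects the main atom of $\nu$ and trimming is inactive. Hence $N\hat\sigma^2/\widehat V_{11}\to1$ in probability and $\hat\mu-e_1^\top\theta^\dagger=o_p(\delta)$. Monotonicity of the variance in $w$ gives $w\to1$ in (1). The prior then shifts the mean by $O_p(1/N)$, so $\zeta=o_p(\delta)$. Because $K>J$, $\sqrt N e$ converges in law to an almost surely nonzero Gaussian vector. Therefore $Q\to I_K$ and $\widehat W\to C_P^{-1}$ in probability. ∎

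### A.6 Proofs of the corollaries

*Proof of Corollary 2.2.* If $\ell_N$ is bounded along a subsequence, apply Theorem 2.1(i) along it. If $\ell_N\to\infty$, apply part (ii) with $\min(\ell_N,\sqrt{\log N})$. For the formula, apply the two parts with $\ell=a\sqrt{\log N}$, taking $a$ respectively below and above $\bar\kappa\sqrt{2k-1}/3$ and $\varepsilon$ sufficiently small. ∎

*Proof of Corollary 2.3.* We first show that, in both cases,

$$
\sup_PE_P\min\{1,N(\hat\mu-\hat\beta_N)^2\}=O(\delta). \tag{13}
$$

The event $\|\bar H_N-h_P\|\le N^{-5/12}$ has probability $1-O(1/N)$, uniformly in $P$. In case (b), $\hat\mu=\hat\beta_N$ on this event.

In case (a), suppose also that $\|\vartheta-\theta_P\|\le N^{-1/3}$. Then $\widehat C_N(\vartheta)=C_P+O(N^{-1/3})$, and the quasi-posterior mean of $\theta$ is

$$
\theta_P+V_PG_P^\top C_P^{-1}\bar m(\theta_P)+O(N^{-3/4}).
$$

Thus $\hat\mu-\hat\beta_N=O(N^{-3/4})$, which proves (13). On the first event, the identity-weight pilot mean is within $O(N^{-5/12})$ of $\theta_P$. The last display keeps every CCQB iterate, and hence any limit, within the same order. So (a) covers these procedures.

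Now return to Appendix A.4. Since $X\ge-Mt$, inequality (8) remains valid with $A^2$ replaced by $\min(A^2,M')$ for a large constant $M'$. By (3), the argument for (5) applies to $\hat\beta_N$ with bounded $\ell$. Together with (6) and (13), it gives

$$
E\{\min(A^2,M')\mathbf 1_{\mathcal G}\}=O(\delta).
$$

Step 4 of Appendix A.4, with a sufficiently large constant $t$, yields $\Delta_N\ge c\delta$. ∎
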